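\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}

\title{A Short Proof of Failure Mode Isolation for Partially-Observed Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitoring system that reads only a few sensors at a time should not only detect a change but also tell which failure caused it. The main guarantee of Zhao, Hu, Mei and Yan (2022) is that the Shiryaev--Roberts statistic of the true failure mode exceeds that of any other mode with probability tending to one. We prove this from two scalar recursions, using Jensen's and Markov's inequalities. The proof needs no moment conditions and gives a finite-time error bound. The printed theorem requires a correction, since it is false when the observed sensors cannot distinguish two modes. We prove it under the condition that the original argument uses tacitly. For independent sensors with a common support and for correlated Gaussian mean shifts, we further show that the printed hypotheses suffice when the algorithm breaks ties at random.
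\end{abstract}

\section{Introduction}

In many monitored processes, there are far more sensors than can be read at once, and several known faults may disturb them. For example, one fault may shift the first sensor only, while another shifts the first and the third. Reading the first sensor detects both faults, but only the third tells them apart. An adaptive sampling rule can therefore be good at detection and still fail at diagnosis.

For this problem, \citet{zhao} introduced the Multiple Thompson Sampling Shiryaev--Roberts--Pollak (MTSSRP) method. It keeps one log Shiryaev--Roberts (SR) statistic $r_{m,t}$ for each failure mode $f_m$. Their isolation theorem (Theorem 5 there) assumes that the data change from $f_0$ to $f_k$, that the modes are continuous, and that
\begin{equation}\label{eq:printed}
0<KL(f_k\|f_l)<\infty,\qquad \mathrm{Var}_{f_k}\big[\log (f_k/f_l)\big]<\infty\qquad (l\ne k).
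\end{equation}
It concludes that $\PP(r_{k,t}>r_{l,t})\to1$ as $t\to\infty$.

There are three challenges in proving such a result. 1) The sensors are chosen from past data, so the observations are dependent. 2) The SR recursion adds one at every step, so $r_{k,t}-r_{l,t}$ is not a sum of log-likelihood ratios. 3) Condition \eqref{eq:printed} concerns joint densities, whereas the algorithm sees only marginals. For this last reason the printed statement is false in general, and some condition on the observed sensors is unavoidable.

We handle the first two challenges together by following the mean of the square root of a ratio of two SR statistics. Each step multiplies this mean by at most a constant $\rho<1$. The added one contributes at most $n^{-1/2}$ at the $n$th step after the change, whatever the sampling rule. Hence the mean tends to zero. The complete argument is Appendix~\ref{app:main}, which uses no law of large numbers and no case analysis of the sensor layouts. For the third challenge, we show that the sampling rule of MTSSRP supplies the missing condition in the independent and Gaussian mean-shift models.

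Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:review} recalls the algorithm and its original analysis. Section~\ref{sec:prop} states the results, Section~\ref{sec:ex} gives counterexamples to the printed statement, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

The related work falls into three groups: monitoring under a sampling constraint, isolation with complete data, and controlled sensing.

In the first group, \citet{zhang} combined Thompson sampling with one SR statistic per sensor, and \citet{zhao} moved the statistics from sensors to failure modes. We know of no other proof of the latter paper's isolation theorem. Recently, \citet{doss} bounded the expected number of observations spent on an unchanged stream in terms of a square-root moment involving the likelihood ratio. Their result concerns independent streams and Shiryaev statistics with a proper geometric prior, and they note that it does not immediately cover SR procedures.

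In the second group, the detection and isolation problem goes back to \citet{nikiforov}. In a Bayesian version, \citet{dayanik} found the almost sure growth rates of the log posterior ratios between modes. These papers do not select sensors.

The third group is the source of our main tool. \citet{chernoff} used exponential moments of log-likelihood ratios to prove consistency under adaptively chosen experiments, assuming that every experiment distinguishes every pair of hypotheses. \citet{nitinawarat} removed that assumption by occasional uniform sampling. The argument closest to ours is Lemma~3 of \citet{veeravalli}. It applies Markov's inequality to the square root of a likelihood ratio over a window and gains one Bhattacharyya coefficient per exploration step. We borrow this classical device. What we add is the pair of recursions that carries it over to SR statistics, and the proof that MTSSRP explores without being forced to.

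\section{Problem Formulation and Background}\label{sec:form}

Let $f_0,f_1,\dots,f_K$ be densities on $\mathbb R^p$. We take each $f_m$ to vanish wherever $f_0$ does, so that the likelihood ratios below are defined. The vectors $\mathbf X_1,\mathbf X_2,\dots$ are independent, with density $f_0$ for $t\le\nu$ and $f_k$ for $t>\nu$. The change time $\nu\ge0$ and the true mode $k\ge 1$ are fixed.

A \emph{layout} is a set $C$ of $q$ of the $p$ sensors. Write $\tilde f_{C,m}$ for the marginal of $f_m$ on $C$, and put
\[
L_{m,C}(\mathbf x)=\tilde f_{C,m}(\mathbf x_C)\big/\tilde f_{C,0}(\mathbf x_C).
\]
At time $t$, a sampling rule picks a layout $C_t$, and the coordinates of $\mathbf X_t$ in $C_t$ are observed. Let $\F_t$ be the history through time $t$. The rule may be adaptive and randomized. We require only that $\mathbf X_t$ be independent of $(\F_{t-1},C_t)$. With $L_{m,t}=L_{m,C_t}(\mathbf X_t)$, the SR statistics are
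\begin{equation}\label{eq:SR}
R_{m,0}=0,\qquad R_{m,t}=(1+R_{m,t-1})L_{m,t},\qquad r_{m,t}=\log R_{m,t}.
\end{equation}
As in the original theorem, they are run without stopping.

For $l\in\{0,\dots,K\}\setminus\{k\}$, we say that $C$ \emph{separates} $k$ from $l$ if $\tilde f_{C,k}$ and $\tilde f_{C,l}$ define different distributions. Equivalently, $KL(\tilde f_{C,k}\|\tilde f_{C,l})>0$.

\section{Review of Relevant Methodology}\label{sec:review}

\subsection{Review of Planning for Adaptive Sampling}

At time $t$, MTSSRP draws fresh independent vectors $\tilde{\mathbf x}^m\sim f_m$, $1\le m\le K$, and forms
\[
\tilde r_{m,t}(C)=\log(1+R_{m,t-1})+\log L_{m,C}(\tilde{\mathbf x}^m).
\]
The reward of $C$ is the sum of $\tilde r_{m,t}(C)$ over the $K_s$ leading modes. Our results hold whether the modes are ranked by $r_{m,t-1}$ or by $\tilde r_{m,t}(C)$. \emph{Exact planning} chooses a layout of largest reward. \emph{Greedy planning} chooses its first sensor by exact planning with $q=1$ and then adds the others one at a time. \citet{zhao} do not specify how ties between layouts are broken. We break them uniformly at random.

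\subsection{Review of the Original Proof}\label{sec:orig}

The original proof expands $\log R_{m,t}$ by an identity of \citet{pollak}. It sorts the log-likelihood ratios into $\binom pq$ groups according to the layout, and distinguishes the layouts used finitely often from those used infinitely often. It then bounds the former groups by quantiles and applies a random-walk limit to the latter. Along the way, the remainders $\sum_t\log(1+1/R_{m,t})$ are replaced by a constant, and the adaptively chosen group sizes are treated as fixed. Our proof needs none of these steps.

The random-walk limit uses that $\log(\tilde f_{C,l}/\tilde f_{C,k})$ has strictly negative mean for each layout $C$ that recurs. Thus the condition actually used is the following, which \eqref{eq:printed} does not imply:
\begin{equation}\label{eq:S}
\text{almost surely, every layout used infinitely often separates $k$ from $l$.}\tag{S}
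\end{equation}

\section{Properties of the Algorithm}\label{sec:prop}

We work with an exploration condition: for some $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:E}
\PP(C_t\text{ separates $k$ from $l$}\mid\F_{t-1})\ge\varepsilon\quad\text{almost surely, for all }t>\nu.\tag{E}
\end{equation}
Proposition~\ref{prop:explore} says when it holds, and Theorem~\ref{thm:main} shows that it yields isolation.

\begin{prop}[Exploration]\label{prop:explore}
Let $l\in\{0,\dots,K\}$ and $KL(f_k\|f_l)>0$. Then \eqref{eq:E} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Every layout separates $k$ from $l$, and the sampling rule is arbitrary.
\item[(b)] Planning is exact or greedy, and $f_m(\mathbf x)=\prod_j f_{j,m}(x_j)$ for $0\le m\le K$, where $f_{j,m}$ and $f_{j,0}$ are positive on the same set.
\item[(c)] Planning is exact or greedy, and $f_m=N(\boldsymbol\mu_m,\Sigma)$ for $0\le m\le K$, with $\Sigma$ positive definite.
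\end{enumerate}
\end{prop}

\begin{theorem}[Failure Mode Isolation]\label{thm:main}
Let $l\ne k$ be a failure mode for which \eqref{eq:E} holds. Then there is $\rho\in(0,1)$, depending only on $\varepsilon$, $q$, $f_k$ and $f_l$, such that for all $n\ge1$,
\begin{equation}\label{eq:bound}
\PP(r_{k,\nu+n}\le r_{l,\nu+n})\le\rho^n\sqrt{1+\nu}+\sum_{i=1}^n\frac{\rho^{\,n-i}}{\sqrt{i+1}}.
\end{equation}
In particular, $\PP(r_{k,t}>r_{l,t})\to1$ as $t\to\infty$.
\end{theorem}

In cases (b) and (c), the theorem of \citet{zhao} therefore holds with its printed hypotheses, for every $q$ and $K_s$. Neither finiteness condition in \eqref{eq:printed} is needed. Case (b) includes all nondegenerate Gaussian models with diagonal covariances, and so both of their simulation scenarios. In those scenarios many layouts fail to separate a given pair of modes, which \eqref{eq:E} allows.

The same recursions give two further conclusions.

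\begin{corollary}\label{cor}
Let $l\neq k$ be a failure mode, and let the sampling rule be arbitrary.
\begin{enumerate}
\item[(i)] If \eqref{eq:S} holds, then $\PP(r_{k,t}>r_{l,t})\to1$.
\item[(ii)] If \eqref{eq:E} holds both for $l$ and for $0$, then for some $\rho\in(0,1)$,
\[
\PP(r_{k,\nu+n}\le r_{l,\nu+n})\le\big(n+\sqrt{1+\nu}\,\big)\rho^n\qquad(n\ge1).
\]
Moreover, almost surely $r_{k,t}>r_{l,t}$ for all large $t$.
\end{enumerate}
\end{corollary}

Part (i) is the original theorem for general densities, with its tacit condition made explicit. Part (ii) applies in cases (b) and (c) whenever $f_k$ differs from both $f_l$ and $f_0$. A union bound over $l$ turns each statement into one about the estimate $\arg\max_m r_{m,t}$.

\section{Counterexamples}\label{sec:ex}

The following examples explain why the printed theorem has to be qualified. In each, $K=2$, $K_s=1$, $k=1$ and $f_0=N(0,I)$. The function $\log(f_1/f_2)$ is nonconstant and is either a polynomial or bounded, so \eqref{eq:printed} holds. Nevertheless, $r_{1,t}=r_{2,t}$ for all $t$.

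\begin{example}[No layout separates]
Let $p=2$ and $q=1$. Let $f_1$ and $f_2$ be normal with mean $(1,1)$, unit variances, and correlations $1/2$ and $-1/2$. Their one-dimensional marginals agree, so $L_{1,t}=L_{2,t}$ under every sampling rule.
\end{example}

\begin{example}[A separating layout is never chosen]\label{ex:never}
Let $p=5$, $q=2$ and $s_j=\operatorname{sign}x_j$. Let $f_1$ and $f_2$ be the two densities
\[
f_0(\mathbf x)\,\big(1\pm\tfrac14s_1s_2\big)\,\big(1+\tfrac12(s_3s_4+s_3s_5+s_4s_5)\big).
\]
The last factor is $1/2$ or $5/2$ almost everywhere. Only the layout $\{1,2\}$ separates the modes, and its likelihood ratio is at most $5/4$. Two of $s_3,s_4,s_5$ agree almost surely, and that pair has likelihood ratio $3/2$. Hence exact planning never chooses $\{1,2\}$.
\end{example}

\begin{example}[Ties are broken deterministically]
Let $p=3$, $q=1$, $f_1=N((1,0,0),I)$ and $f_2=N((1,0,1),I)$. Rank the modes by $r_{m,t-1}$, and break all ties in favor of the lowest index. While the two statistics are equal, mode 1 leads. Sensors 2 and 3 then have the same reward, so sensor 3 is not read and the statistics stay equal.
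\end{example}

\section{Conclusion}\label{sec:conc}

Failure mode isolation by SR statistics follows from a bound on the reciprocal of the true statistic and a contraction for the square root of a ratio. The sampling rule enters only through its chance of choosing a separating layout. MTSSRP keeps this chance bounded below in the independent and Gaussian mean-shift models. For other dependent models it has to be checked, as Example~\ref{ex:never} shows. Like the original theorem, our bounds concern deterministic times. We do not treat the error at the alarm time or the separate result of \citet{zhao} on the average run length.

\appendix

\section{Proof of Proposition \ref{prop:explore}}

\begin{proof}
Case (a) is immediate. For (b) and (c), we first show that for every mode $m$ and layout $C$, the set
\[
B_{m,C}=\{\mathbf x: L_{m,C}(\mathbf x)\ge L_{m,D}(\mathbf x)\text{ for all layouts }D\}
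\]
has probability $\beta_{m,C}>0$ under $f_m$.

In case (b), $L_{m,D}=\prod_{j\in D}\lambda_j$ with $\lambda_j=f_{j,m}/f_{j,0}$. Since $\lambda_j$ has mean one under $f_{j,0}$, both $\{\lambda_j\ge1\}$ and $\{\lambda_j\le1\}$ have positive probability under $f_{j,0}$, and hence under $f_{j,m}$. By independence, there is positive probability that $\lambda_j\ge1$ for all $j\in C$ and $\lambda_j\le1$ for all $j\notin C$. This event lies in $B_{m,C}$.

In case (c), translate so that $\boldsymbol\mu_0=0$. Let $\mathbf v_D\in\mathbb R^p$ equal $(\Sigma_{DD})^{-1}(\boldsymbol\mu_m)_D$ on $D$ and zero elsewhere. Then $\log L_{m,D}(\mathbf x)=\mathbf v_D^\top\mathbf x-\frac12\mathbf v_D^\top\Sigma\mathbf v_D$. At $\mathbf x=\Sigma\mathbf v_C$,
\[
\log L_{m,C}(\mathbf x)-\log L_{m,D}(\mathbf x)=\tfrac12(\mathbf v_C-\mathbf v_D)^\top\Sigma(\mathbf v_C-\mathbf v_D).
\]
This is positive unless $\mathbf v_D=\mathbf v_C$, in which case $L_{m,D}\equiv L_{m,C}$. So $B_{m,C}$ contains a neighborhood of $\Sigma\mathbf v_C$.

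If $\tilde{\mathbf x}^m\in B_{m,C}$ for all $m$, then $C$ maximizes every $\tilde r_{m,t}$, and hence the reward. Exact planning therefore satisfies
\[
\PP(C_t=C\mid\F_{t-1})\ge\binom pq^{-1}\prod_{m=1}^K\beta_{m,C}>0.
\]
In both models, $f_k$ and $f_l$ differ in the marginal of some sensor $j$, and every layout containing $j$ separates them. This proves \eqref{eq:E} for exact planning. The same bound with $q=1$ and $C=\{j\}$ proves it for greedy planning.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put
\[
W_t=\frac1{1+R_{k,t}},\qquad Q_t=\frac{1+R_{l,t}}{1+R_{k,t}},\qquad \phi(x)=\frac x{1+x}.
\]
By Markov's inequality, $\PP(r_{k,t}\le r_{l,t})=\PP(Q_t\ge1)\le\E\sqrt{Q_t}$.

Let $t>\nu$, so that $0<L_{k,t}<\infty$ almost surely. From \eqref{eq:SR} and $Q_t\le W_t+R_{l,t}/R_{k,t}$,
\begin{equation}\label{eq:rec}
W_t=\phi\Big(\frac{W_{t-1}}{L_{k,t}}\Big),\qquad
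\sqrt{Q_t}\le\sqrt{W_t}+\sqrt{Q_{t-1}}\,\sqrt{\frac{L_{l,t}}{L_{k,t}}}.
\end{equation}
Given $(\F_{t-1},C_t)$, the observation has density $\tilde f_{C_t,k}$. We use this to take means in each recursion.

First, $\E[1/L_{k,t}\mid\F_{t-1},C_t]\le\int\tilde f_{C_t,0}=1$. As $\phi$ is concave and increasing, Jensen's inequality gives $\E W_t\le\phi(\E W_{t-1})$. Since $W_\nu\le1$ and $\phi(1/n)=1/(n+1)$,
\begin{equation}\label{eq:W}
\E W_{\nu+n}\le\frac1{n+1}.
\end{equation}

Second,
\begin{equation}\label{eq:H}
\E\bigg[\sqrt{\frac{L_{l,t}}{L_{k,t}}}\,\bigg|\,\F_{t-1},C_t\bigg]
=\int\sqrt{\tilde f_{C_t,k}\,\tilde f_{C_t,l}}
=1-\frac12\int\Big(\sqrt{\tilde f_{C_t,k}}-\sqrt{\tilde f_{C_t,l}}\Big)^2.
\end{equation}
This is always at most $1$. There are finitely many layouts, so for some $h\in(0,1]$ it is at most $1-h$ whenever $C_t$ separates $k$ from $l$. By \eqref{eq:E}, its mean given $\F_{t-1}$ is at most $\rho=1-\varepsilon h$. Together with \eqref{eq:rec} and \eqref{eq:W}, this gives
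\begin{equation}\label{eq:Q}
\E\sqrt{Q_{\nu+n}}\le\frac1{\sqrt{n+1}}+\rho\,\E\sqrt{Q_{\nu+n-1}}.
\end{equation}

Before the change, $L_{l,t}$ has conditional mean one. Hence $\E R_{l,\nu}=\nu$ and $\E\sqrt{Q_\nu}\le\sqrt{1+\nu}$. Iterating \eqref{eq:Q} gives \eqref{eq:bound}. Splitting the sum there at $i=n/2$ shows that the bound is $O(n^{-1/2})$.
\end{proof}

\section{Proof of Corollary \ref{cor}}

\begin{proof}
Relations \eqref{eq:rec}--\eqref{eq:H} hold for every sampling rule. So does \eqref{eq:Q} with $\rho=1$, and thus every $\E\sqrt{Q_t}$, $t\ge\nu$, is finite.

(i) Fix $N\ge\nu$, and let $G_t$ be the event that $C_s$ separates $k$ from $l$ for all $N<s\le t$. It is determined by $(\F_{t-1},C_t)$ and is contained in $G_{t-1}$. Hence $b_t=\E[\sqrt{Q_t}\,\mathbf 1_{G_t}]$ satisfies
\[
b_t\le(t-\nu+1)^{-1/2}+(1-h)\,b_{t-1}\qquad(t>N),
\]
and $b_t\to0$. Since $\PP(Q_t\ge1)\le b_t+\PP(G_t^c)$,
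\[
\limsup_{t\to\infty}\PP(Q_t\ge1)\le\PP(\text{some $C_s$ with $s>N$ does not separate $k$ from $l$}).
\]
By \eqref{eq:S} and the finiteness of the set of layouts, the right side tends to zero as $N\to\infty$.

(ii) Let $\rho$ be the larger of the constants $1-\varepsilon h$ for $l$ and for $0$. We have $W_t\le W_{t-1}/L_{k,t}$ and $L_{0,t}=1$, so \eqref{eq:H} with $l=0$ gives $\E\sqrt{W_{\nu+n}}\le\rho^n$. The first term on the right of \eqref{eq:Q} may therefore be replaced by $\rho^n$, and iteration gives the stated bound. The bound is summable in $n$, so the Borel--Cantelli lemma gives the last assertion.
\end{proof}

\end{document}
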